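\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NI}{N^{\mathrm{I}}}
\newcommand{\NII}{N^{\mathrm{II}}}

\title{A Short Proof for D-Adaptation by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defazio and Mishchenko proved that D-Adaptation minimizes a convex $G$-Lipschitz function at the asymptotic rate $\mathcal{O}(DG/\sqrt{n})$ without knowing the distance $D$ to a solution. We give a short, self-contained proof of this theorem, for the same algorithm and both of its distance estimators. The regret is bounded by an affine function of the comparator's distance from the starting point, and the algorithm keeps this function non-negative at its current estimate $d$. One interpolation then shows that the value at $D$ is at most $D/d$ times the value at $2d$, where the ordinary dual averaging bound is already correctly tuned. No bound on the accumulated gradients or on the iterates is needed, and the asymptotic constant improves from $16$ to $3$. The same step gives the non-asymptotic, gradient descent and coordinate-wise rates.
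\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^p\to\mathbb{R}$ be convex and $G$-Lipschitz, and suppose that the problem
\[
\min_{x\in\mathbb{R}^p} f(x)
\]
has a solution. Fix any solution $x_*$ and a starting point $x_0$, and put $f_*=f(x_*)$ and $D=\|x_0-x_*\|$. Dual averaging \citep{nesterov} with AdaGrad-Norm step sizes \citep{streeter,duchi} generates the points
\[
x_{k+1}=x_0-\frac{\sum_{i=0}^k d_i g_i}{\sqrt{\sum_{i=0}^k\|g_i\|^2}},\qquad g_i\in\partial f(x_i).
\]
If every weight $d_i$ equals $d$, the classical analysis bounds the asymptotic error of the average iterate by a multiple of $(D^2/d+d)\,G/\sqrt n$. This has the optimal order $DG/\sqrt n$ when $d$ is comparable to $D$, but $D$ is usually unknown.

D-Adaptation \citep{dadapt} uses as weights a non-decreasing sequence of lower bounds on $D$, computed during the run. The main theorem of that paper states that
\[
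f(\hat x_n)-f_*=\mathcal{O}\left(\frac{DG}{\sqrt{n+1}}\right)\qquad\text{as }n\to\infty,
\]
with an absolute constant, however small the first weight is. The original proof removes the term $D^2/d$ by deriving a separate bound on the norm of the gradient sum and substituting it into a refined regret inequality.

We show that this bound can be dispensed with. It is enough to evaluate the classical estimate at distance $2d$ and rescale the result. The complete proof of the main theorem consists of Lemmas~\ref{lem:line} and~\ref{lem:regret} and Section~\ref{sec:asym}. It uses no outside results beyond the Cauchy--Schwarz and Jensen inequalities and the convergence of Ces\`aro means.

\section{Algorithm}

\begin{algorithm}[t]
\caption{Dual Averaging with D-Adaptation \citep{dadapt}}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $d_0>0$
\STATE Take $g_0\in\partial f(x_0)$, and return $x_0$ if $g_0=0$. Set $s_0=0$ and $\gamma_0=1/\|g_0\|$.
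\FOR{$k=0$ \textbf{to} $n$}
\STATE $s_{k+1}=s_k+d_kg_k$
\STATE $\gamma_{k+1}=\bigl(\sum_{i=0}^k\|g_i\|^2\bigr)^{-1/2}$
\STATE $d_{k+1}=\max\bigl(d_k,\;N_k/\|s_{k+1}\|\bigr)$, with $N_k=\NI_k$ or $N_k=\NII_k$ from \eqref{eq:options}
\STATE $x_{k+1}=x_0-\gamma_{k+1}s_{k+1}$, \quad $g_{k+1}\in\partial f(x_{k+1})$
\ENDFOR
\STATE Return $\hat x_n=\sum_{k=0}^n d_kx_k\big/\sum_{k=0}^n d_k$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} recalls the method. Its two options differ in the numerator of the distance estimate:
\begin{equation}\label{eq:options}
\NI_n=\frac{\gamma_{n+1}}{2}\|s_{n+1}\|^2-\frac12\sum_{k=0}^n\gamma_kd_k^2\|g_k\|^2,
\qquad
\NII_n=\sum_{k=0}^n\gamma_kd_k\langle g_k,s_k\rangle .
\end{equation}
When $s_{k+1}=0$ the quotient is undefined, and we keep $d_{k+1}=d_k$. If $g_0=0$ the output is optimal, so we assume $g_0\ne0$ throughout. We abbreviate
\[
R_n=\sum_{k=0}^n d_k\bigl(f(x_k)-f_*\bigr),\qquad
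v_k=\Bigl(\sum_{i<k}\|g_i\|^2\Bigr)^{1/2},\qquad
\rho_n=\frac{d_{n+1}}{\sum_{k=0}^n d_k}.
\]

The proof concerns a single affine function of a radius $r$,
\[
\ell(r)=r\|s_{n+1}\|-N_n .
\]
Under Option II, $\ell(r)$ is the largest linearized regret $\sum_{k=0}^n d_k\langle g_k,x_k-u\rangle$ over the ball $\|u-x_0\|\le r$. Under Option I it is an upper bound on that quantity. The usual dual averaging calculation gives
\[
R_n\le\ell(D),\qquad
\ell(r)\le\frac{r^2}{2\gamma_{n+1}}+\frac12\sum_{k=0}^n\gamma_kd_k^2\|g_k\|^2 .
\]
Taking $r=D$ here would produce the unwanted $D^2$. However, the update of $d=d_{n+1}$ guarantees that $\ell(d)\ge0$, and interpolating between $d$ and $D$ yields
\[
\ell(D)\le\frac Dd\,\ell(2d).
\]
Since $\ell(2d)$ is at most of order $d^2G\sqrt n$, the regret is at most of order $DdG\sqrt n$. The total weight is asymptotic to $nd$, so $d$ cancels on averaging.

\begin{theorem}[\citealp{dadapt}, Theorem 1, with a smaller constant]\label{thm:main}
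Let $f$ be convex and $G$-Lipschitz, let $x_*$ be any minimizer, and suppose that $0<d_0\le D=\|x_0-x_*\|$. Under either option, the output of Algorithm~\ref{alg:main} satisfies
\[
f(\hat x_n)-f_*\le\bigl(3+o(1)\bigr)\frac{DG}{\sqrt{n+1}}\qquad\text{as }n\to\infty .
\]
\end{theorem}

For a guarantee at a fixed horizon, one stops averaging at the index where $\rho_k$ is smallest. Write $\log_{2+}(x)=\max(1,\log_2x)$.

\begin{theorem}\label{thm:finite}
In the setting of Theorem~\ref{thm:main}, use the step sizes $\gamma_{k+1}=(G^2+v_{k+1}^2)^{-1/2}$, with $\gamma_0$ equal to $1/\|g_0\|$ or $1/G$. If $n\ge\log_2(D/d_0)$ and $t\in\arg\min_{k\le n}\rho_k$, then
\[
f(\hat x_t)-f_*\le\frac{4D\log_{2+}(d_{n+1}/d_0)}{n+1}\Bigl(2\sqrt{G^2+v_{t+1}^2}+v_{t+1}\Bigr)
\le\frac{16DG\log_{2+}(D/d_0)}{\sqrt{n+1}} .
\]
\end{theorem}

The final bound is that of \citet[Theorem 2]{dadapt}, who assume $n\ge2\log_2(D/d_0)$. Their middle expression has $4v_{t+1}$ in place of our bracket. That version follows from ours when $v_{t+1}\ge G$, but it can fail otherwise (Appendix~\ref{sec:notes}).

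\subsection{Gradient descent}

The gradient descent form of the method starts from $s_0=0$ and sets
\[
\lambda_k=\frac{d_k}{\sqrt{G^2+v_{k+1}^2}},\qquad s_{k+1}=s_k+\lambda_kg_k,\qquad x_{k+1}=x_0-s_{k+1}.
\]
It updates $d_{k+1}$ as in Algorithm~\ref{alg:main}, with $N_k=\frac12\|s_{k+1}\|^2-\frac12\sum_{i=0}^k\lambda_i^2\|g_i\|^2$. Its output $\hat x_n$ is the average of $x_0,\dots,x_n$ with weights $\lambda_k$.

\begin{theorem}[\citealp{dadapt}, Theorem 3]\label{thm:gd}
In the setting of Theorem~\ref{thm:main}, this variant satisfies
\[
f(\hat x_n)-f_*=\mathcal{O}\left(\frac{DG\log(n+2)}{\sqrt{n+2}}\right)\qquad\text{as }n\to\infty .
\]
\end{theorem}

\section{D-Adapted AdaGrad}

The interpolation takes place on the real line, so it does not depend on the norm that measures distance. The coordinate-wise method keeps $s_{k+1}=s_k+d_kg_k$ and the output of Algorithm~\ref{alg:main}. It uses
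\[
a_{kj}=\Bigl(G_\infty^2+\sum_{i<k}g_{ij}^2\Bigr)^{1/2},\qquad A_k=\operatorname{diag}(a_k),\qquad x_k=x_0-A_k^{-1}s_k,
\]
and updates $d_{k+1}=\max(d_k,N_k/\|s_{k+1}\|_1)$, where
\[
N_k=\frac12\langle s_{k+1},A_{k+1}^{-1}s_{k+1}\rangle-\frac12\sum_{i=0}^kd_i^2\langle g_i,A_i^{-1}g_i\rangle .
\]

\begin{theorem}[\citealp{dadapt}, Theorem 4, with a smaller constant]\label{thm:coord}
Let $f$ be convex, with all subgradients bounded by $G_\infty>0$ in the $\ell_\infty$-norm. If $0<d_0\le D_\infty=\|x_0-x_*\|_\infty$, then as $n\to\infty$,
\[
f(\hat x_n)-f_*\le\bigl(3+o(1)\bigr)\frac{D_\infty\|a_{n+1}\|_1}{n+1}
=\mathcal{O}\left(\frac{pG_\infty D_\infty}{\sqrt{n+1}}\right).
\]
\end{theorem}

\section{Discussion}

\subsection{Comparison with the original proof}

Two calculations are retained from \citet{dadapt}: the expansion of a square in \eqref{eq:square}, and the use of convexity in \eqref{eq:convex}. They credit \citet{carmon} with the idea of keeping the bound linear in $D$, and Ashok Cutkosky with simplifying its derivation. The remainder differs in three places.
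\begin{enumerate}
\item The original proof converts the update of $d_k$ into a quadratic inequality for $\|s_{n+1}\|$. One lemma solves this inequality, and another inserts the solution into the regret bound and estimates the resulting terms. The norm bound is then proved again for the coordinate-wise method. Here $\|s_{n+1}\|$ is never estimated. The adaptation enters through the one-line Lemma~\ref{lem:line}, which serves both options and all three methods.
\item To control $\sum_k\gamma_k\|g_k\|^2$, the original proof finds a time after which no squared gradient norm exceeds the sum of its predecessors. It splits the sum there and cites an AdaGrad inequality for the tail. We sum the single inequality \eqref{eq:telescope}, which holds from the first step.
\item For the non-asymptotic rate, the original bound on $\min_k\rho_k$ is an induction on the number of doublings of $d_k$, with a case distinction. Lemma~\ref{lem:sequence} obtains it from one geometric recursion.
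\end{enumerate}
Apart from Lemma~\ref{lem:line} and the limit $(n+1)\rho_n\to1$, every step in our proof of Theorem~\ref{thm:main} already occurs in the usual analysis of dual averaging with known $D$.

\subsection{Limitations}

The algorithms and the orders of convergence are due to Defazio and Mishchenko. Our contribution is the proof. Like theirs, it requires exact subgradients of a fixed convex function, because it relies on $R_n\ge0$. The $o(1)$ term in Theorem~\ref{thm:main} depends on the run, and in particular on $d_0$. We do not claim that the constant $3$ is optimal.

\section{Related Work}

We know of no earlier proof of Theorem~\ref{thm:main} other than the original one. The later analyses discussed below concern different algorithms.

\subsection{Dual averaging and AdaGrad}

Under Option II, $\ell$ is the gap function of \citet{nesterov} written in terms of the radius, and its quadratic upper bound is his basic estimate. Moving only part of the way towards a minimizer, at a proportional loss, is a familiar use of convexity; see for example \citet{cubic}. What we add is the observation that the D-Adaptation update supplies the sign condition $\ell(d)\ge0$, which lets this device be applied to the gap function. The square-root summation is classical \citep{auer,streeter}. Paying for a delayed step size with a telescoping difference is also standard, as in \citet{li}.

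\subsection{Prodigy and FlexGrad}

Prodigy \citep{prodigy} changes the weights and step sizes of D-Adaptation, and reduces the non-asymptotic factor $\log(D/d_0)$ to its square root. FlexGrad \citep{flexgrad} is motivated by the regret inequality of D-Adaptation, but it takes an upper bound on $D$ as input.

\subsection{Distance travelled}

DoG \citep{dog} and DADA \citep{dada} estimate $D$ by the largest distance from $x_0$ reached so far, and \citet{chzhen} double their estimate when the distance from $x_0$ crosses a threshold. These estimates need not lie below $D$, so bounding them takes a separate argument. Inequalities similar to Lemma~\ref{lem:sequence} appear in \citet{dadapt}, \citet{dog}, \citet{liu} and \citet[Lemma A.1]{dada}.

\section{Conclusion}

D-Adaptation raises its estimate just enough to keep an affine regret bound non-negative. Because of this, the classical guarantee at twice the estimated distance extends to the true distance at a cost linear in $D$. The optimal asymptotic rate follows by averaging.

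\appendix

\section{Core Theory}

\begin{lemma}\label{lem:line}
Let $\ell:\mathbb{R}\to\mathbb{R}$ be affine and non-decreasing. If $0<d\le D$ and $\ell(d)\ge0$, then $\ell(D)\le\frac Dd\,\ell(2d)$.
\end{lemma}

\begin{proof}
With $\theta=d/D$, we have $\theta\ell(D)\le\theta\ell(D)+(1-\theta)\ell(d)=\ell(2d-\theta d)\le\ell(2d)$.
\end{proof}

\begin{lemma}\label{lem:regret}
Run Algorithm~\ref{alg:main} with $d_0\le D$, either option, and any positive non-increasing step sizes $\gamma_k$. For every $n\ge0$ we have $d_{n+1}\le D$ and
\[
R_n\le Dd_{n+1}\left(\frac{2}{\gamma_{n+1}}+\frac12\sum_{k=0}^n\gamma_k\|g_k\|^2\right).
\]
\end{lemma}

\begin{proof}
Put $d=d_{n+1}$ and $\ell(r)=r\|s_{n+1}\|-N_n$, and assume inductively that $d_n\le D$. Since $\gamma_{k+1}\le\gamma_k$,
\begin{equation}\label{eq:square}
\gamma_{k+1}\|s_{k+1}\|^2\le\gamma_k\|s_k\|^2+2\gamma_kd_k\langle g_k,s_k\rangle+\gamma_kd_k^2\|g_k\|^2 .
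\end{equation}
Summing over $k$ gives $\NI_n\le\NII_n$, so $\NI_n\le N_n\le\NII_n$ under either option. By convexity, the identity $x_k=x_0-\gamma_ks_k$ and Cauchy--Schwarz,
\begin{equation}\label{eq:convex}
0\le R_n\le\sum_{k=0}^nd_k\langle g_k,x_k-x_*\rangle=\langle s_{n+1},x_0-x_*\rangle-\NII_n\le\ell(D).
\end{equation}
The update makes $d$ the least $r\ge d_n$ with $\ell(r)\ge0$. This remains true when $s_{n+1}=0$, because $\ell$ is then a non-negative constant by \eqref{eq:convex}. Hence $\ell(d)\ge0$, and $d\le D$ because $r=D$ qualifies. Lemma~\ref{lem:line} now gives $R_n\le\frac Dd\,\ell(2d)$. Finally, using $N_n\ge\NI_n$ and $d_k\le d$, and completing the square,
\begin{equation}\label{eq:near}
\ell(2d)\le2d\|s_{n+1}\|-\frac{\gamma_{n+1}}2\|s_{n+1}\|^2+\frac{d^2}2\sum_{k=0}^n\gamma_k\|g_k\|^2
\le d^2\left(\frac2{\gamma_{n+1}}+\frac12\sum_{k=0}^n\gamma_k\|g_k\|^2\right).
\end{equation}
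Multiplying by $D/d$ proves the claim.
\end{proof}

\subsection{Asymptotic analysis}\label{sec:asym}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\gamma_{k+1}=1/v_{k+1}$ and $\|g_k\|^2=v_{k+1}^2-v_k^2\le G^2$, so
\begin{equation}\label{eq:telescope}
\gamma_k\|g_k\|^2=\frac{v_{k+1}^2-v_k^2}{v_{k+1}}+(\gamma_k-\gamma_{k+1})\|g_k\|^2
\le2(v_{k+1}-v_k)+G^2(\gamma_k-\gamma_{k+1}).
\end{equation}
The sum over $k\le n$ is at most $2v_{n+1}+G^2/\|g_0\|$, and $v_{n+1}\le G\sqrt{n+1}$. Jensen's inequality and Lemma~\ref{lem:regret} therefore give
\begin{equation}\label{eq:anytime}
f(\hat x_n)-f_*\le\frac{R_n}{\sum_{k=0}^nd_k}\le\rho_nD\left(3G\sqrt{n+1}+\frac{G^2}{2\|g_0\|}\right).
\end{equation}
The sequence $d_k$ is non-decreasing and lies in $[d_0,D]$. It has a positive limit, and its Ces\`aro means have the same limit. Thus $(n+1)\rho_n\to1$, and the theorem follows from \eqref{eq:anytime}.
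\end{proof}

\subsection{Non-asymptotic analysis}

\begin{lemma}\label{lem:sequence}
Let $0<d_0\le\dots\le d_{n+1}$, and suppose that $L=\log_2(2d_{n+1}/d_0)$ is at most $n+1$. Then $\rho=\min_{k\le n}\rho_k$ satisfies $\rho\le2L/(n+1)$.
\end{lemma}

\begin{proof}
For $0\le k\le n+1$ put $u_k=d_0+\rho\sum_{i<k}d_i$. Each of the two terms is at most $d_k$, so $u_k\le2d_k$. For $k\le n$ it follows that $u_{k+1}=u_k+\rho d_k\ge(1+\rho/2)u_k$, and therefore
\[
(1+\rho/2)^{n+1}\le u_{n+1}/u_0\le2^L .
\]
Take the $(n+1)$-th root and use $2^z\le1+z$ for $z=L/(n+1)\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The modified step sizes are non-increasing and satisfy $\gamma_k\le1/v_{k+1}$. Hence
\begin{equation}\label{eq:modified}
\gamma_k\|g_k\|^2\le2(v_{k+1}-v_k).
\end{equation}
By Jensen's inequality and Lemma~\ref{lem:regret} at time $t$,
\[
f(\hat x_t)-f_*\le\rho_tD\Bigl(2\sqrt{G^2+v_{t+1}^2}+v_{t+1}\Bigr).
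\]
Since $d_{n+1}\le D$ and $n\ge\log_2(D/d_0)$, Lemma~\ref{lem:sequence} applies and gives $\rho_t\le4\log_{2+}(d_{n+1}/d_0)/(n+1)$. This proves the first inequality. For the second, the bracket is at most $(2\sqrt2+1)G\sqrt{n+1}\le4G\sqrt{n+1}$.
\end{proof}

With the unmodified step sizes, the same bound on $\rho_t$ can be inserted into \eqref{eq:anytime} at time $t$. For $n\ge\log_2(D/d_0)$ this gives
\[
f(\hat x_t)-f_*\le\log_{2+}(D/d_0)\left(\frac{12DG}{\sqrt{n+1}}+\frac{2DG^2}{(n+1)\|g_0\|}\right).
\]

\section{Gradient Descent Variant}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $\ell(r)=r\|s_{n+1}\|-N_n$ and $d=d_{n+1}$. The calculations \eqref{eq:square} and \eqref{eq:convex}, with $\gamma_k=1$ and weights $\lambda_k$, give
\[
0\le\sum_{k=0}^n\lambda_k\bigl(f(x_k)-f_*\bigr)\le\ell(D).
\]
As in Lemma~\ref{lem:regret}, the update then ensures $\ell(d)\ge0$ and $d\le D$. Put $b_k=G^2+v_k^2$. Completing the square and using $1-1/z\le\log z$, we get
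\[
\ell(2d)\le2d^2+\frac{d^2}2\sum_{k=0}^n\Bigl(1-\frac{b_k}{b_{k+1}}\Bigr)\le d^2\Bigl(2+\frac12\log(n+2)\Bigr).
\]
Also $\lambda_k\ge d_k/(G\sqrt{n+2})$ for $k\le n$. Lemma~\ref{lem:line} and Jensen's inequality yield
\[
f(\hat x_n)-f_*\le\rho_nDG\sqrt{n+2}\,\Bigl(2+\frac12\log(n+2)\Bigr),
\]
and $(n+1)\rho_n\to1$ as in Section~\ref{sec:asym}.
\end{proof}

\section{Coordinate-wise setting}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Let $\ell(r)=r\|s_{n+1}\|_1-N_n$ and $d=d_{n+1}$. Apply \eqref{eq:square} to each coordinate $j$, with $\gamma_k=1/a_{kj}$, and sum over $j$ and $k$. This gives $N_n\le\sum_{k=0}^nd_k\langle g_k,A_k^{-1}s_k\rangle$. By convexity and H\"older's inequality,
\[
0\le R_n\le\langle s_{n+1},x_0-x_*\rangle-\sum_{k=0}^nd_k\langle g_k,A_k^{-1}s_k\rangle\le\ell(D_\infty).
\]
The update therefore ensures $\ell(d)\ge0$ and $d\le D_\infty$. Inequalities \eqref{eq:near} and \eqref{eq:modified} also hold in each coordinate, the latter trivially when $g_{kj}=0$. Hence
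\[
\ell(2d)\le d^2\sum_{j=1}^p\left(2a_{n+1,j}+\frac12\sum_{k=0}^n\frac{g_{kj}^2}{a_{kj}}\right)\le3d^2\|a_{n+1}\|_1 .
\]
Lemma~\ref{lem:line} and Jensen's inequality give $f(\hat x_n)-f_*\le3\rho_nD_\infty\|a_{n+1}\|_1$. To finish, use $(n+1)\rho_n\to1$ and $\|a_{n+1}\|_1\le pG_\infty\sqrt{n+2}$.
\end{proof}

\section{Additional notes}\label{sec:notes}

The following example shows that the bracket in Theorem~\ref{thm:finite} cannot be replaced by $4v_{t+1}$ in general. Fix $n\ge1024$, put $\varepsilon=1/(2n)$, and take
\[
f(x)=\max\bigl(\varepsilon|x|,\,|x|-2\bigr),\qquad x_0=d_0=1 .
\]
Here $G=D=1$, so $d_k=1$ for every $k$, and $t=n$. The modified step sizes satisfy $\gamma_k\le1$ for $k\ge1$. By induction, $g_k=\varepsilon$ and $x_k=1-\gamma_kk\varepsilon\in[1/2,1]$ for all $k\le n$. Thus $f(\hat x_t)-f_*\ge\varepsilon/2$, whereas the bound with $4v_{t+1}$ would equal $16\varepsilon/\sqrt{n+1}<\varepsilon/2$. This affects only the middle expression in \citet[Theorem 2]{dadapt}. Their final rate holds, as proved above.

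\end{document}
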